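\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\setlist[enumerate]{label=(\Alph*),nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Bias}{\mathsf B}
\newcommand{\Var}{\mathsf V}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Sharp Risk Bounds for SGD on a High-Dimensional ReLU Neuron:\\ A Cubic Stepsize Penalty and a Separation from GLM-tron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
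\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD) for ReLU regression with Gaussian features of arbitrary covariance, in finite or infinite dimension. For constant-stepsize SGD with iterate averaging, started at the origin and at bounded signal-to-noise ratio, we prove dimension-free, instance-wise upper and lower bounds on the excess risk. Under mild conditions they match up to logarithmic factors. The risk is the sum of the bias and variance of linear regression and a third term, which is \emph{cubic} in the stepsize. The third term is absent for GLM-tron. Hence GLM-tron is never worse than SGD up to constants, and it has a better rate exponent on explicit power-law problems. This proves for Gaussian data an advantage that \citet{wu2023} proved for symmetric Bernoulli data and otherwise observed in experiments. Tuning cannot remove the penalty. With condition number $\kappa$, every stepsize schedule in the standard range, with any averaging scheme, needs $\Omega(\kappa/\varepsilon^{1/3})$ samples to reach excess risk $\varepsilon$ in the worst case, and this dependence is tight. In particular, there are two-dimensional problems on which GLM-tron has excess risk $O(\log N/N)$ after $N$ samples, while every such version of SGD has excess risk $\Omega(1/\log^6N)$.
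\end{abstract}

\section{Introduction}

For overparameterized linear regression, the risk of SGD is known problem by problem. It is the sum of a bias and a variance, both explicit in the spectrum of the data covariance and free of the ambient dimension \citep{zou2021}. A natural next step is to obtain such a formula for a non-convex model.

\citet{wu2023} took this step for a single ReLU neuron, but for a modified algorithm, GLM-tron, whose expected update is linear on symmetric data. Their results for SGD itself are confined to symmetric Bernoulli features, where the coordinates evolve separately. From those results and from experiments with Gaussian features, they suggested that GLM-tron may be the better algorithm. This leaves two questions. What is the risk of SGD when the nonlinearity couples all coordinates? And is GLM-tron really better in that case? We address both for Gaussian features.

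\paragraph{High-Dimensional ReLU Regression.}
Let $\mathbb H$ be a separable Hilbert space. The goal is to minimize
\[
\mathcal R(w):=\E\big(\relu(x^\top w)-y\big)^2,\qquad w\in\mathbb H,
\]
from independent samples $(x_t,y_t)_{t=1}^N$. Both algorithms start at $w_0=0$ and make one pass:
\begin{align}
w_t&=w_{t-1}-\gamma_t\,G_t\big(\relu(x_t^\top w_{t-1})-y_t\big)x_t,\qquad G_t:=\one[x_t^\top w_{t-1}>0],\tag{SGD}\label{sgd}\\
w_t&=w_{t-1}-\gamma_t\big(\relu(x_t^\top w_{t-1})-y_t\big)x_t.\tag{GLM-tron}\label{tron}
\end{align}
We call $G_t$ the \emph{gate}. When $w_{t-1}=0$ we set $G_t:=\one[x_t^\top w^\circ>0]$ for an arbitrary fixed $w^\circ\ne0$. This corresponds to an infinitesimal initialization in the direction $w^\circ$.

\paragraph{Contribution 1 (Sharp Bounds for SGD).}
For a constant stepsize $\gamma$ and iterate averaging, we show that the excess risk of \eqref{sgd} is, under mild conditions and up to logarithmic factors,
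\[
\text{linear bias}\;+\;\text{linear variance}\;+\;s^2\min\{1,\nu/s^2\}^3 .
\]
Here $s^2$ is the signal strength. The quantity $\nu$ is the squared fluctuation of a single iterate, and it is proportional to $\gamma$ for large $N$ (Theorem~\ref{thm:main}). The result is global: it needs no warm start and no lower bound on the spectrum.

\paragraph{Contribution 2 (Comparison with GLM-tron).}
Averaged \eqref{tron} pays only the first two terms. After an explicit burn-in it is therefore no worse than averaged \eqref{sgd}, up to a constant, on each problem and at each stepsize. The third term can change the rate on a fixed problem, for example from $N^{-1}$ to $N^{-3/4}$ (Corollaries~\ref{cor:dom} and~\ref{cor:ex}).

\paragraph{Contribution 3 (Arbitrary Stepsize Schedules).}
A cubic penalty persists under every deterministic schedule in the standard range and every averaging scheme. Tail averaging attains our lower bound on it up to logarithmic factors (Theorem~\ref{thm:any}). Thus the cost of ill-conditioning grows polynomially with the target accuracy for \eqref{sgd}, and only polylogarithmically for \eqref{tron}.

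\paragraph{Contribution 4 (Techniques).}
We write \eqref{sgd} as a linear recursion with a nonlinear forcing. The quadratic part of the forcing cancels under averaging, and its component along the true parameter is cubic with a fixed sign. We also prove that the noise of \eqref{sgd} carries it out of the degenerate saddle at the origin, in a time that does not depend on the smallest eigenvalue.

\paragraph{Paper Organization.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} fixes the setting. Sections~\ref{sec:main} and~\ref{sec:compare} state the results, and Section~\ref{sec:sketch} outlines the arguments. Section~\ref{sec:conclusion} concludes. Full proofs are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{ReLU Regression.}
Convergence of gradient methods for a noiseless ReLU neuron is known for isotropic Gaussian features \citep{tian2017,soltanolkotabi2017} and under spread conditions on the density \citep{yehudai2020}. Guarantees of the latter kind deteriorate as the covariance becomes ill-conditioned. \citet{frei2020} allow label noise and obtain dimension-free rates of order $N^{-1/2}$, which do not improve with spectral decay. The inequality in Lemma~\ref{lem:land}(C) is a version of the gradient correlation bounds in these last two papers.

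For single-index models, \citet{benarous2021} and \citet{young2026} analyze online SGD with isotropic features, and \citet{braun2025a} study recovery of the index direction with anisotropic Gaussian features. \citet{braun2025b} derive scaling laws for the population gradient flow of phase retrieval with a power-law covariance. To our knowledge, no earlier work gives matching instance-wise risk bounds for SGD on a ReLU neuron with a general Gaussian covariance.

\paragraph{GLM-Tron.}
The algorithm is due to \citet{kalai2009} and \citet{kakade2011}. The work closest to ours is \citet{wu2023}, who reduce it to SGD for linear regression on symmetric data. We use their excess risk lemma and their bounds for GLM-tron. For symmetric Bernoulli data they show that SGD is no better than GLM-tron, and that it can fail in the absence of noise. Their lower bound for SGD contains an additional non-negative term whose size is left undetermined. Our linear terms and our bias--variance decomposition follow \citet{bach2013} and \citet{zou2021}; see \citet{zhao2026} for recent refinements in the linear case.

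\paragraph{Stepsize Bias.}
It is well known that constant-stepsize SGD is biased on non-quadratic problems. The stationary bias is generically of order $\gamma$ for smooth, strongly convex objectives \citep{dieuleveut2020}, and it can be of order $\sqrt\gamma$ for nonsmooth contractions \citep{zhang2024}. These are expansions for a fixed finite-dimensional problem. The bias found here is of order $\gamma^{3/2}$, and our bounds are non-asymptotic and uniform in the covariance.

\section{Preliminaries}\label{sec:setup}

\begin{assumption}[Gaussian model]\label{as:model}
We have $x\sim\mathcal N(0,H)$, where $\tr H<\infty$ and $H$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. The label is $y=\relu(x^\top w_*)+\epsilon$, where $w_*\in\mathbb H\setminus\{0\}$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$.
\end{assumption}

Write $\|v\|_H^2:=v^\top Hv$, $s:=\|w_*\|_H$ and $\Delta(w):=\mathcal R(w)-\mathcal R(w_*)$. By Lemma~4.2 of \citet{wu2023},
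\begin{equation}\label{eq:risk}
\tfrac14\|w-w_*\|_H^2\le\Delta(w)\le\|w-w_*\|_H^2 .
\end{equation}

\begin{assumption}[Regularity]\label{as:reg}
For a constant $K\ge1$: (A) $s^2\le K\sigma^2$; (B) $\lambda_1\le K\lambda_2$.
\end{assumption}

Part (A) bounds the signal-to-noise ratio from above. It is implied by the condition $\|w_*\|_2^2\lesssim\sigma^2$, with $\tr H=1$, under which \citet[Theorem~6.2]{wu2023} compare the two algorithms from the origin. Part (B) is needed only for the lower bound in Theorem~\ref{thm:main}. The rest of the spectrum is unrestricted.

\paragraph{Notation.}
We write $w_*[i]$ for the coordinates of $w_*$ in the eigenbasis of $H$. The symbols $c,C$ and the constants hidden in $\lesssim,\gtrsim,\eqsim$ are positive and depend only on $K$. They are absolute when Assumption~\ref{as:reg} is not imposed. We let $c_0$ be a sufficiently small constant of this kind, and we assume $N>100$.

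\section{Risk Bounds for SGD}\label{sec:main}

In this section $\gamma_t=\gamma$, and the output is $\bar w_N:=\frac1N\sum_{t=0}^{N-1}w_t$. Define
\[
\Bias:=\sum_i\lambda_iw_*[i]^2\min\Big\{1,\frac1{\gamma N\lambda_i}\Big\}^2,\qquad
\Var:=\frac{\sigma^2}N\sum_i\min\{1,\gamma N\lambda_i\}^2 .
\]
These are the bias and variance terms of averaged SGD in linear regression \citep{zou2021}. The sum in $\Var$ is the usual effective dimension. The new term is
\[
\Psi:=s^2\min\Big\{1,\frac\nu{s^2}\Big\}^3,\qquad\text{where}\quad \nu:=\sigma^2\gamma\sum_i\lambda_i\min\{1,\gamma N\lambda_i\}.
\]

\begin{theorem}[Risk bounds for SGD]\label{thm:main}
Suppose that Assumptions~\ref{as:model} and~\ref{as:reg}(A) hold, and run \eqref{sgd} with $0<\gamma\le c_0/\tr H$.
\begin{enumerate}
\item We have
\[
\E\Delta(\bar w_N)\lesssim\Bias+\Var+\log^C(N)\cdot\Big(\Psi+\frac{\|w_*\|_2^4}{s^2\gamma^2N^2}\Big).
\]
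\item If Assumption~\ref{as:reg}(B) also holds and $\min\{\Bias,\nu\}\le cs^2$, then
\[
\E\Delta(\bar w_N)\gtrsim\Bias+\Var+\Psi .
\]
\end{enumerate}
\end{theorem}

The condition in (B) excludes only the case where $\Bias$ and $\Psi$ are both of the order of $\Delta(0)$. Since $\Bias\le\|w_*\|_2^2/(\gamma N)$ and $\nu\le\sigma^2\gamma\tr H$, it holds for all stepsizes at once when
\begin{equation}\label{eq:burn}
N\ge C\sigma^2\|w_*\|_2^2\tr(H)/s^4 .
\end{equation}

The last term in (A) accounts for the initial non-convex phase. Suppose that the directions with $\lambda_i\ge1/(\gamma N)$ carry at least half of $\|w_*\|_2^2$, as they do for every fixed problem once $\gamma N$ is large. Then the Cauchy--Schwarz inequality gives $\|w_*\|_2^4/(s\gamma N)^2\le4\Bias$, and the two bounds match up to logarithmic factors.

As $N\to\infty$ with $\gamma$ fixed, $\Bias$ and $\Var$ vanish while $\nu\to\gamma\sigma^2\tr H$. A small excess risk therefore requires $\gamma\ll s^2/(\sigma^2\tr H)$. For a weak signal, this is far below the stepsize $c_0/\tr H$ that linear regression permits.

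\section{Comparing SGD with GLM-tron}\label{sec:compare}

\paragraph{Constant Stepsize.}
Averaged \eqref{tron} has excess risk $\lesssim\Bias+\Var$ \citep[Appendix~B]{wu2023}. This gives an instance-wise comparison.

\begin{corollary}[GLM-tron dominates SGD]\label{cor:dom}
Suppose that Assumptions~\ref{as:model} and~\ref{as:reg} and condition \eqref{eq:burn} hold. For every common stepsize $0<\gamma\le c_0/\tr H$,
\[
\E\Delta(\bar w_N^{\rm tron})+\Psi\lesssim\E\Delta(\bar w_N^{\rm sgd}).
\]
\end{corollary}

\begin{corollary}[Different rates]\label{cor:ex}
Let $\sigma=1$, and let each averaged algorithm use its best constant stepsize in $(0,c_0/\tr H]$. Constants below may depend on $a$ and $b$, and $\tilde\Theta$ hides logarithmic factors.
\begin{enumerate}
\item Let $\lambda_i=i^{-a}$ and $\lambda_iw_*[i]^2=i^{-b}$, with $a>1$ and $a+1<b<2a+1$. Then \eqref{tron} has excess risk $O(N^{-(b-1)/b})$, and \eqref{sgd} has excess risk
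\[
\tilde\Theta\big(N^{-(b-1)/b}+N^{-3(b-1)/(3a+b-1)}\big).
\]
The second term is polynomially larger than the first exactly when $b<(3a-1)/2$.
\item Let $\lambda_i=2^{-i}$ and $w_*[i]=1/i$. Then \eqref{tron} has excess risk $O(\log N/N)$, and \eqref{sgd} has excess risk $\tilde\Theta(N^{-3/4})$.
\end{enumerate}
\end{corollary}

\paragraph{Arbitrary Schedules.}
One may try to remove $\Psi$ by decaying the stepsize. But a direction with a small eigenvalue moves only while the stepsize is large, so it retains the bias acquired during that time.

\begin{theorem}[The cubic penalty under any schedule]\label{thm:any}
Suppose that Assumption~\ref{as:model} holds in dimension $2\le d<\infty$, and let $\kappa:=\tr(H)/\lambda_d$.
\begin{enumerate}
\item Let $w_*$ be an eigenvector of $H$ with eigenvalue $\lambda_d$. Run \eqref{sgd} with any deterministic $\gamma_1,\dots,\gamma_N\in[0,c_0/\tr H]$, and let $w_{\rm out}$ be any convex combination of $w_0,\dots,w_N$ with deterministic weights. The stepsizes and weights may depend on $H,w_*,\sigma$ and $N$. Then
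\[
\E\Delta(w_{\rm out})\gtrsim s^2\min\Big\{1,\frac{\sigma^2\kappa}{s^2N}\Big\}^3 .
\]
\item Let $w_*$ be arbitrary. Suppose that Assumption~\ref{as:reg}(A) holds and that $N\ge C\log^C(N)\,\sigma^2\kappa/s^2$. Then for a constant stepsize $\gamma\le c_0/\tr H$ depending only on $N$ and $\lambda_d$, the average $w_{\rm out}$ of the iterates $w_t$ with $N/2\le t<N$ satisfies
\[
\E\Delta(w_{\rm out})\lesssim\frac{\sigma^2d}N+\log^C(N)\cdot s^2\Big(\frac{\sigma^2\kappa}{s^2N}\Big)^3 .
\]
\end{enumerate}
\end{theorem}

For comparison, consider the last iterate of \eqref{tron} with geometrically decaying stepsizes. Theorem~4.7(A) of \citet{wu2023}, with their cutoff index set to $d$, bounds its excess risk by $O(\sigma^2d\log N/N)$ when $s\lesssim\sigma$ and $N\ge C\kappa\log^2N$. Three consequences follow.
\begin{itemize}[nosep]
\item Let $s=\sigma=1$. To reach a small excess risk $\varepsilon$, \eqref{tron} needs $\tilde O(d/\varepsilon+\kappa)$ samples. \eqref{sgd} needs $\tilde O(d/\varepsilon+\kappa/\varepsilon^{1/3})$ samples, and for every $H$ the second term is necessary in the worst case over $w_*$.
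\item Let $H=\mathrm{diag}(1,C\log^2N/N)$ and $s=\sigma=1$, with $w_*$ along the second axis. The excess risk is $O(\log N/N)$ for \eqref{tron} and $\Omega(1/\log^6N)$ for \eqref{sgd}.
\item A gap remains when all norms are bounded. For $H=\mathrm{diag}(1,N^{-1/2})$, $w_*=(0,1)$ and $\sigma=1$, the two excess risks are $O(\log N/N)$ and $\Omega(N^{-1/2})$.
\end{itemize}

\section{Proof Sketch}\label{sec:sketch}

Take $s=1$, and let $\theta$ be the angle between $w$ and $w_*$ in the $H$-inner product. The mean gradient is $\frac12H(w-w_*-e)$, where the forcing $e$ has size about $\theta^2$. For \eqref{tron} the forcing is zero. Since $\theta^2\approx\nu$ near stationarity, bounding $e$ by its norm would add $\nu^2$ to the risk. That bound is not sharp.

\paragraph{The Cubic Term.}
The leading part of $e$ is an odd function of $w-w_*$. The leading part of $w_t-w_*$ is a symmetric linear process, because the gate acts on the label noise as an independent fair coin. So the quadratic part of $e$ averages out. An $\ell^{3/2}$ estimate in time bounds what remains in terms of $\Theta:=\frac1N\sum_t\theta_t^3$ and the linear terms.

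The component of $e$ along $w_*$ is $-(\theta-\sin\theta\cos\theta)/\pi$. It is never positive, and its size is of order $\theta^3$. Noise in the orthogonal directions therefore shrinks the mean output by a multiple of $\E\Theta\approx\nu^{3/2}$. This gives both lower bounds.

\paragraph{Global Convergence.}
The gradient vanishes as $w$ tends to zero along $-w_*$. The loss is not twice differentiable there, and the spectrum has many time scales. Suppose that the iterates stay near this saddle throughout a long block. By pigeonhole we find two times at which their distance to the saddle is comparable to its average in between. The accumulated drift along $w_*$ then far exceeds the displacement between these two times, so the noise must have cancelled it. With constant probability, however, the noise points the same way as the drift. Repeating this over $O(\log N)$ blocks shows that the iterates escape.

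\section{Conclusion}\label{sec:conclusion}

With Gaussian features, using the ReLU derivative adds a term cubic in the stepsize to the risk of linear regression. No deterministic schedule in the standard range removes this cost in the worst case, whereas GLM-tron avoids it. Our two-sided formula concerns constant stepsizes, iterate averaging and bounded signal-to-noise ratio. We do not obtain an instance-wise formula for the last iterate with decaying stepsizes, for the noiseless problem, or for non-Gaussian features.

\begin{thebibliography}{99}\small
\bibitem[Bach and Moulines(2013)]{bach2013} F.~Bach and E.~Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}, 2013.
\bibitem[Ben~Arous et~al.(2021)]{benarous2021} G.~Ben~Arous, R.~Gheissari and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR}, 2021.
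\bibitem[Braun et~al.(2025a)]{braun2025a} G.~Braun, H.~Q. Minh and M.~Imaizumi. Learning a single index model from anisotropic data with vanilla stochastic gradient descent. arXiv:2503.23642, 2025.
\bibitem[Braun et~al.(2025b)]{braun2025b} G.~Braun, B.~Loureiro, H.~Q. Minh and M.~Imaizumi. Fast escape, slow convergence: Learning dynamics of phase retrieval under power-law data. arXiv:2511.18661, 2025.
\bibitem[Burkholder(1988)]{burkholder1988} D.~L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 1988.
\bibitem[Dieuleveut et~al.(2020)]{dieuleveut2020} A.~Dieuleveut, A.~Durmus and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Annals of Statistics}, 2020.
\bibitem[Fefferman and Stein(1971)]{fefferman1971} C.~Fefferman and E.~M. Stein. Some maximal inequalities. \emph{American Journal of Mathematics} 93, 1971.
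\bibitem[Frei et~al.(2020)]{frei2020} S.~Frei, Y.~Cao and Q.~Gu. Agnostic learning of a single neuron with gradient descent. \emph{NeurIPS}, 2020.
\bibitem[Kakade et~al.(2011)]{kakade2011} S.~M. Kakade, A.~T. Kalai, V.~Kanade and O.~Shamir. Efficient learning of generalized linear and single index models with isotonic regression. \emph{NeurIPS}, 2011.
\bibitem[Kalai and Sastry(2009)]{kalai2009} A.~T. Kalai and R.~Sastry. The Isotron algorithm: High-dimensional isotonic regression. \emph{COLT}, 2009.
\bibitem[Soltanolkotabi(2017)]{soltanolkotabi2017} M.~Soltanolkotabi. Learning ReLUs via gradient descent. \emph{NeurIPS}, 2017.
\bibitem[Tian(2017)]{tian2017} Y.~Tian. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. \emph{ICML}, 2017.
\bibitem[Wu et~al.(2023)]{wu2023} J.~Wu, D.~Zou, Z.~Chen, V.~Braverman, Q.~Gu and S.~M. Kakade. Finite-sample analysis of learning high-dimensional single ReLU neuron. \emph{ICML}, 2023. arXiv:2303.02255.
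\bibitem[Yehudai and Shamir(2020)]{yehudai2020} G.~Yehudai and O.~Shamir. Learning a single neuron with gradient methods. \emph{COLT}, 2020.
\bibitem[Young(2026)]{young2026} R.~Young. When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027, 2026.
\bibitem[Zhang et~al.(2024)]{zhang2024} Y.~Zhang, D.~Huo, Y.~Chen and Q.~Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023, 2024.
\bibitem[Zhao et~al.(2026)]{zhao2026} Q.~Zhao, X.~Li and Q.~Gu. Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383, 2026.
\bibitem[Zou et~al.(2021)]{zou2021} D.~Zou, J.~Wu, V.~Braverman, Q.~Gu and S.~M. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. \emph{COLT}, 2021.
\end{thebibliography}

\appendix

\section{Preliminary Lemmas}

\paragraph{Notation.}
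Scaling $w_*$ and $\sigma$ together scales the iterates, so we assume $s=1$. Under Assumption~\ref{as:reg}(A) this gives $\sigma\gtrsim1$. Write $\la u,v\ra:=u^\top Hv$ and $|v|:=\|v\|_H$, and let $v^\perp:=v-\la v,w_*\ra w_*$. For a random vector put $\|v\|_{L^p}:=(\E|v|^p)^{1/p}$. The symbol $\avg$, or a bar, denotes the average over $0\le t<N$. Let $\F_t$ be the history up to step $t$. Set
\[
\eta:=\gamma/2,\quad P:=I-\eta H,\quad T:=\eta N,\quad T_0:=\|w_*\|_2^2\ge1/\lambda_1,\quad L:=1+\ln N .
\]

\subsection{Risk Landscape}

For a vector $w$ let $z:=w-w_*$, $\rho:=|w|$ and $\hat w:=w/\rho$. If $w=0$, take $\hat w:=w^\circ/|w^\circ|$. Define $\theta\in[0,\pi]$ by $\cos\theta=\la\hat w,w_*\ra$, and put $\varphi:=\pi-\theta$ and $q:=\hat w^\perp$, so that $|q|=\sin\theta$. Let
\begin{gather*}
g(\theta):=\frac{\theta-\sin\theta\cos\theta}\pi\eqsim\theta^3,\qquad
e:=\frac{\sin\theta\,\hat w-\theta w_*}\pi=\frac{|q|q}\pi-g(\theta)w_*,\\
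h:=z-e,\qquad D:=|z|^2-|e|^2,\qquad J:=\rho^2+\rho+\varphi^3 .
\end{gather*}
The quantity $J$ measures the distance to the saddle. A subscript $t$ means evaluation at $w_t$.

\begin{lemma}[Landscape]\label{lem:land}
Let $G:=\one[x^\top\hat w>0]$ and $\Gamma:=G\cdot(x^\top w-\relu(x^\top w_*))$.
\begin{enumerate}
\item $\E[\Gamma x]=Hh/2$.
\item $|e|\le\min\{1,\theta^2/\pi,|z|^2\}$, $\ \theta\le\pi|z|$, and $|e+w_*|\le\varphi^2/\pi$.
\item $|h|^2\le\la h,z\ra\le D\le2\la h,z\ra$.
\item $|h|+\rho+\varphi^2\lesssim J^{2/3}$, and $D\gtrsim\min\{1,|z|^2\}J$.
\item $\E[\Gamma^2xx^\top]\preceq C\min\{|z|^2,J\}H$.
\end{enumerate}
\end{lemma}
\begin{proof}
(A) By symmetry, $\E[Gxx^\top]=H/2$. The planar Gaussian integral of \citet{tian2017}, applied after whitening, gives
\[
\E[G\,\relu(x^\top w_*)x]=H\big((\pi-\theta)w_*+\sin\theta\,\hat w\big)/(2\pi).
\]

(B) We have $\pi^2|e|^2=\theta^2+\sin^2\theta-2\theta\sin\theta\cos\theta=4\int_0^\theta t\sin^2t\,dt$. This is at most $\min\{\pi^2,\theta^4\}$. The same formula holds for $\pi^2|e+w_*|^2$ with $\varphi$ in place of $\theta$. If $\theta\le\pi/2$, then $|z|\ge\sin\theta\ge2\theta/\pi$. Otherwise $|z|\ge1$. The remaining claims follow.

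(C) When $G=1$ we have $x^\top w\ge0$, so $\Gamma\cdot x^\top z\ge\Gamma^2$. Thus $\la h,z\ra\ge2\E\Gamma^2$. For $|v|=1$,
\[
\la h,v\ra=2\E[\Gamma\cdot Gx^\top v]\le(2\E\Gamma^2)^{1/2}.
\]
Hence $|h|^2\le\la h,z\ra$. Now use $D=2\la h,z\ra-|h|^2$.

(D) The first claim follows from $h=w-(e+w_*)$ and (B). If $\theta\le\pi/2$, then $|e|\le\frac\pi4\sin^2\theta\le\frac\pi4|z|$. So $D\ge|z|^2/3$, while $J\lesssim1+|z|^2$. If $\theta>\pi/2$, then
\[
D=\rho^2+2\rho\cos\varphi+\frac4{\pi^2}\int_\theta^\pi t\sin^2t\,dt\gtrsim\rho^2+\rho\cos\varphi+\varphi^3\gtrsim J .
\]

(E) The bound with $|z|^2$ follows from $\Gamma^2\le(x^\top z)^2$. Also $\Gamma^2\le(x^\top w)^2+G\,\relu(x^\top w_*)^2$, and the first term contributes at most $3\rho^2H$. For the second, use polar coordinates with radius $\varrho$ in a whitened plane containing $\hat w$ and $w_*$. This term is supported on a wedge of angle $\varphi$, where it is at most $\varrho^2\varphi^2$. The polar angle is uniform, and it is independent of $\varrho$ and of the remaining coordinates. The contribution is therefore $\preceq C\varphi^3H$.
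\end{proof}

\subsection{Iterate Decomposition}

\begin{lemma}[The gate is a fair coin]\label{lem:gate}
One can write $(x_t,\epsilon_t)=\pm(\tilde x_t,\tilde\epsilon_t)$ so that $G_t$, $\tilde x_t$, $\tilde\epsilon_t$ and $\F_{t-1}$ are independent, $G_t$ is a fair coin, and $(\tilde x_t,\tilde\epsilon_t)$ has the law of $(x,\epsilon)$. In particular, the vectors $\zeta_t:=G_t\epsilon_tx_t=G_t\tilde\epsilon_t\tilde x_t$ are i.i.d.\ and symmetric, with covariance $\sigma^2H/2$.
\end{lemma}
\begin{proof}
Generate $(x_t,\epsilon_t)$ as $(\tilde x_t,\tilde\epsilon_t)$ times an independent uniform sign. Given $\F_{t-1}$ and $(\tilde x_t,\tilde\epsilon_t)$, almost surely exactly one of the two signs opens the gate.
\end{proof}

Let $\xi_t:=Hh_{t-1}/2-G_t(x_t^\top w_{t-1}-\relu(x_t^\top w_*))x_t$. By Lemma~\ref{lem:land}, this is a martingale difference with conditional covariance $\preceq C\min\{|z_{t-1}|^2,J_{t-1}\}H$. It is conditionally uncorrelated with $\zeta_t$. For a constant stepsize, \eqref{sgd} reads
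\begin{equation}\label{eq:rec}
z_t=Pz_{t-1}+\eta He_{t-1}+\gamma\zeta_t+\gamma\xi_t .
\end{equation}
Thus $z_t=b_t+n_t+m_t+u_t$, where
\[
b_t:=-P^tw_*,\quad n_t:=\gamma\sum_{j=1}^tP^{t-j}\zeta_j,\quad m_t:=\gamma\sum_{j=1}^tP^{t-j}\xi_j,\quad u_t:=\sum_{j=0}^{t-1}\eta HP^{t-1-j}e_j .
\]
We also use the abbreviations
\[
k_t:=n_t+m_t,\qquad v_t:=z_t-k_t,\qquad r_t:=z_t-n_t,\qquad\Theta:=\avg\theta_t^3 .
\]

\begin{lemma}[Response to the forcing]\label{lem:resp}
On every sample path:
\begin{enumerate}
\item $\eta HP^j$ has operator norm at most $1/(j+1)$.
\item $\avg|u_t|^p\lesssim\Theta$ for $p\in\{3/2,2\}$.
\item $v_{t+1}=v_t-\eta H(v_t-e_t)$, and for every $t$,
\begin{equation}\label{eq:energy}
\eta\sum_{j<t}\big(|v_j|^2-|e_j|^2\big)\le T_0-\|v_t\|_2^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Part (A) is the inequality $x(1-x)^j\le1/(j+1)$ on $[0,1]$.

For (B), let $M$ be the Hardy--Littlewood maximal operator on $\mathbb Z$. The inequality of \citet{fefferman1971}, applied to step functions, states that for $1<p<\infty$,
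\[
\Big\|\Big(\sum_i(Mf_i)^2\Big)^{1/2}\Big\|_{\ell^p}\le C_p\Big\|\Big(\sum_if_i^2\Big)^{1/2}\Big\|_{\ell^p}.
\]
Take $f_i(t):=\sqrt{\lambda_i}\,e_t[i]\,\one[0\le t<N]$. The kernel $\eta\lambda_i(1-\eta\lambda_i)^j$ is decreasing in $j$ and sums to one. So the absolute value of $\sqrt{\lambda_i}\,u_t[i]$ is at most $C\,Mf_i(t-1)$. Hence $\avg|u_t|^p\lesssim\avg|e_t|^p\lesssim\Theta$.

For (C), the recursion follows from \eqref{eq:rec}. Since $\eta\lambda_1\le1$,
\[
\|v_{t+1}\|_2^2-\|v_t\|_2^2\le-2\eta\la v_t,v_t-e_t\ra+\eta|v_t-e_t|^2=-\eta\big(|v_t|^2-|e_t|^2\big).\qedhere
\]
\end{proof}

Let $\nu_t:=\sigma^2\gamma\sum_i\lambda_i\min\{1,\gamma t\lambda_i\}$. Then $\nu_N=\nu$ and $\Var\le\nu\le c_0\sigma^2$. Summing geometric series gives
\begin{equation}\label{eq:geom}
\sigma^2\gamma^2\sum_{j<t}\tr(H^2P^{2j})\eqsim\nu_t .
\end{equation}

\begin{lemma}[Linear terms]\label{lem:lin}
Let $X:=\E\avg|z_t|^2$, and suppose that Assumption~\ref{as:reg}(A) holds.
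\begin{enumerate}
\item $\E|n_t|^2\eqsim\nu_t$, and $\|n_t\|_{L^p}^2\lesssim p^4\nu_t$ for $p\ge2$. Under Assumption~\ref{as:reg}(B), $\E|n_t^\perp|^2\gtrsim\nu_t$.
\item $|\bar b|^2\eqsim\Bias$, $\ \E|\bar n|^2\eqsim\|\bar n\|_{L^4}^2\eqsim\Var$, and $\avg|b_t|^2\le\avg|b_t|^{3/2}\lesssim\sqrt\Bias$.
\item $\E\avg|m_t|^2\lesssim\nu X/\sigma^2$, $\ \E|\bar m|^2\lesssim\Var X/\sigma^2$, and $X\lesssim\sqrt\Bias+\nu+\E\Theta$.
\item If $\nu\le cL^{-4}$, then $\|k_t\|_{L^{12L}}\lesssim L^3\sqrt{\nu_t}$. Moreover, with probability at least $1-N^{-10}$, we have $|n_t|+|k_t|\lesssim L^3\sqrt{\nu_t}$ for all $t\le N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Hilbert-valued martingale differences $d_j$ satisfy
\begin{equation}\label{eq:burk}
\Big\|\sum_jd_j\Big\|_{L^p}^2\le p^2\sum_j\|d_j\|_{L^p}^2,\qquad p\ge2,
\end{equation}
by the inequalities of \citet{burkholder1988} and Minkowski. We also use that the $L^p$ norm of a centered Gaussian vector is at most $\sqrt p$ times its $L^2$ norm.

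(A) The first two claims follow from \eqref{eq:geom} and \eqref{eq:burk}. The covariance of $H^{1/2}n_t$ has eigenvalues of order $\sigma^2\gamma\lambda_i\min\{1,\gamma t\lambda_i\}$. Projecting out one direction lowers the trace by at most the largest of them. Under Assumption~\ref{as:reg}(B), a constant fraction of the trace remains.

(B) We have
\[
\bar b=-(TH)^{-1}(I-P^N)w_*,\qquad\bar n=\frac2N\sum_{j=1}^NH^{-1}(I-P^{N-j})\zeta_j .
\]
The first two claims follow from $1-(1-\eta\lambda)^j\eqsim\min\{1,\gamma j\lambda\}$ and \eqref{eq:burk}. For $1\le t\le N$ we have $|b_t|\le\min\{1,2\sqrt\Bias N/t\}$. Sum the $3/2$ powers and use $\sqrt\Bias\ge1/N$ for the term $t=0$.

(C) The covariance of $\xi_j$ is at most $C\E|z_{j-1}|^2/\sigma^2$ times that of $\zeta_j$. So the computations in (A) and (B) give the first two claims. With Lemma~\ref{lem:resp}(B), we get $X\lesssim\sqrt\Bias+\nu+c_0X+\E\Theta$. The term $c_0X$ can be absorbed.

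(D) Lemma~\ref{lem:resp}(A) and $|e_t|\le1$ give $|v_t|\le2L$. Let $p:=12L$ and $M_t:=\max_{j\le t}\|k_j\|_{L^p}$. Then \eqref{eq:geom} and \eqref{eq:burk} give $M_t^2\lesssim p^4\nu_t(L^2+M_t^2)$. Absorb the last term, and apply Markov's inequality and a union bound.
\end{proof}

\subsection{Cancellation of the Quadratic Term}

Define $\psi(v):=|v^\perp|v^\perp/\pi$. This map is odd, and $|\psi(v)-\psi(v')|\le(|v|+|v'|)|v-v'|$. Put
\[
Y:=\avg(\theta_t+|n_t|)^3,\qquad Q:=\sqrt\Bias+\sqrt\Var .
\]

\begin{lemma}[Cancellation]\label{lem:cancel}
Suppose that Assumption~\ref{as:reg}(A) holds.
\begin{enumerate}
\item $|q_t-n_t^\perp|\le2|r_t|+\theta_t|n_t|$, and $|e_t-\psi(n_t)|\lesssim(\theta_t+|n_t|)^3+(\theta_t+|n_t|)|r_t|$.
\item If $A_t$ are deterministic linear contractions for $|\cdot|$, then $\E|\avg A_t\psi(n_t)|^2\lesssim\nu^{3/2}\sqrt\Var$.
\item $|\bar u|\le1$. Moreover, there is a random vector $F$ with $\E|F|^2\lesssim\nu^{3/2}Q$ such that
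\[
|\bar u-F|\lesssim Y+Y^{1/3}\big(Q^{2/3}+(\avg|m_t|^2)^{1/2}\big).
\]
\item If $\nu\le1$ and $\nu^{3/2}+\E\Theta\lesssim\beta\lesssim1$, then
\[
\E\avg|m_t|^2\lesssim\nu(Q+\beta)+\nu^2\lesssim(Q+\beta)^{4/3},\qquad\E|\bar m|^2\lesssim\sqrt\nu\,(Q+\beta)^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(A) Since $z^\perp=\rho q$, we have $q-n^\perp=(1-\rho)q+r^\perp$. Now use $|1-\rho|\le|n|+|r|$ and $|q|\le\min\{1,\theta\}$. The second claim follows from $e=\psi(q)-g(\theta)w_*$.

(B) Write $n_{t+j}=P^jn_t+n'$, where $n'$ is symmetric and independent of $n_t$. Since $\E\psi(n')=0$,
\[
\big|\E[\psi(n_{t+j})\mid n_t]\big|\lesssim(|n_t|+\sqrt\nu)\,|P^jn_t| .
\]
By Lemma~\ref{lem:lin}(A), it follows that
\[
\E\la A_t\psi(n_t),A_{t+j}\psi(n_{t+j})\ra\lesssim\nu^{3/2}\|P^jn_t\|_{L^2}.
\]
For $j<N$ we have $\gamma\lambda(1-\eta\lambda)^{2j}\lesssim\min\{1,\gamma N\lambda\}/(j+1)$. Hence
\[
\E|P^jn_t|^2\lesssim\sigma^2\sum_i\gamma\lambda_i(1-\eta\lambda_i)^{2j}\min\{1,\gamma N\lambda_i\}\lesssim\frac{N\Var}{j+1}.
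\]
Summing over $t$ and $j$ proves the claim.

(C) Exchanging sums gives $\bar u=\avg A_te_t$ with $A_t:=I-P^{N-1-t}$. So $|\bar u|\le1$. Let $F:=\avg A_t\psi(n_t)$. By (A) and H\"older's inequality,
\[
|\bar u-F|\lesssim Y+Y^{1/3}\big(\avg|r_t|^{3/2}\big)^{2/3}.
\]
Insert $r_t=b_t+m_t+u_t$, and use Lemmas~\ref{lem:lin}(B) and~\ref{lem:resp}(B) together with $\Theta\le Y$.

(D) Apply Lemma~\ref{lem:lin}(C) with $X\lesssim Q+\beta+\nu$. Then use $\nu\lesssim\beta^{2/3}$, $\ Q+\beta\lesssim1$ and $\Var\le\min\{Q^2,\sqrt\nu\,Q\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(B)}

Let $R:=\E|\bar z|$. By \eqref{eq:risk}, $\E\Delta(\bar w_N)\gtrsim\E|\bar z|^2\ge R^2$.

\paragraph{The Angle Is Not Small.}
Fix $N/2\le t<N$. By Lemma~\ref{lem:lin}(A) and the Paley--Zygmund and Markov inequalities, with probability at least $c$ we have $|n_t^\perp|\ge c\sqrt\nu$ and $|n_t|\le C\sqrt\nu$. Lemma~\ref{lem:cancel}(A) gives $|n_t^\perp|\le\theta_t(1+|n_t|)+2|r_t|$. On this event, therefore, either $\theta_t\gtrsim\min\{1,\sqrt\nu\}$ or $|r_t|\gtrsim\sqrt\nu$. Averaging over $t$ yields
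\[
1\lesssim\frac{\E\Theta}{\min\{1,\nu\}^{3/2}}+\frac{\E\avg|r_t|^2}\nu .
\]
Lemmas~\ref{lem:resp} and~\ref{lem:lin} give $\E\avg|r_t|^2\lesssim\sqrt\Bias+\E\Theta+c_0\nu$. Since $c_0$ is small,
\begin{equation}\label{eq:angle}
\min\{1,\nu\}^{3/2}\lesssim\E\Theta+\min\{1,\sqrt\nu\}\sqrt\Bias .
\end{equation}

\paragraph{The Angle Shrinks the Output.}
Multiply the recursion for $v_t$ by $w_*^\top$ and sum over $t<N$. Since $\la w_*,e_t\ra=-g(\theta_t)$ and $v_0=-w_*$,
\begin{equation}\label{eq:shrink}
-\la w_*,\bar v\ra=\avg g(\theta_t)+\frac{w_*^\top(v_N+w_*)}T .
\end{equation}
As $\E\bar v=\E\bar z$, the left side has expectation at most $R$. We distinguish two cases, using a small constant $\nu_\star$.

\paragraph{Case 1: $\nu\le\nu_\star$.}
Let $\beta:=\nu^{3/2}+\E\Theta$. By \eqref{eq:energy},
\[
2w_*^\top(v_N+w_*)=\|v_N+w_*\|_2^2+T_0-\|v_N\|_2^2\ge T\avg\big(|v_t|^2-|e_t|^2\big).
\]
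We claim that $|e|^2-|v|^2\le g(\theta)+C\min\{1,|k|^4\}$ at every step. Since $D\ge0$, we have $|v|\ge|e|-|k|$. So the left side is at most $2|e||k|\le\theta^2|k|$. This is at most $g(\theta)$ if $|k|\le c\theta$. Otherwise $|e|^2\lesssim\min\{1,|k|^4\}$, and the claim follows.

Since $\min\{1,|k|^4\}\lesssim|n|^4+|m|^2$, equation \eqref{eq:shrink} and Lemma~\ref{lem:cancel}(D) now give
\[
\E\Theta\lesssim R+\nu^2+\nu(Q+\beta).
\]
Combining this with \eqref{eq:angle}, we obtain
\begin{equation}\label{eq:one}
\beta\lesssim R+\sqrt\nu\,(Q+\beta).
\end{equation}

Next, $\bar n$ is symmetric and its $L^2$ and $L^4$ norms are comparable. Therefore
\[
\E|\bar b+\bar n|\ge\max\{|\bar b|,\E|\bar n|\}\gtrsim Q.
\]
Since $\E Y\lesssim\beta$, Lemma~\ref{lem:cancel}(C,D) gives
\[
Q\lesssim R+\E|\bar m|+\E|\bar u|\lesssim R+\nu^{1/4}(Q+\beta)+(\beta Q)^{1/2}+\beta^{1/3}(Q+\beta)^{2/3}.
\]
For small $\nu_\star$, Young's inequality turns this into $Q\lesssim R+\beta$. With \eqref{eq:one} we get $Q+\beta\lesssim R+\sqrt{\nu_\star}(Q+\beta)$, and hence $Q+\beta\lesssim R$. Thus $R^2\gtrsim\Bias+\Var+\nu^3$.

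\paragraph{Case 2: $\nu>\nu_\star$.}
By taking the constant in the hypothesis small, we may assume that $\Bias$ is below any constant depending on $\nu_\star$. Then \eqref{eq:angle} gives $\E\Theta\gtrsim\nu_\star^{3/2}$. Moreover, $v_N+w_*=\sum_{t<N}\eta HP^{N-1-t}(e_t+w_*)$, so
\[
|w_*^\top(v_N+w_*)|\le2T\avg|b_t|\lesssim T\,\Bias^{1/4}.
\]
Now \eqref{eq:shrink} gives $R\gtrsim1$, and thus $R^2\gtrsim\Bias+\Psi$. Finally, $\bar n$ and $\bar m$ are uncorrelated and $|\bar z-\bar k|\le2$. Hence
\[
\Var\lesssim\E|\bar k|^2\lesssim\E|\bar z|^2+1\lesssim\E|\bar z|^2 .
\]
This completes the proof.\qed

\section{Proof of Theorem~\ref{thm:main}(A)}

\subsection{Global Convergence}

\begin{lemma}[Escape from the saddle]\label{lem:escape}
Suppose that Assumption~\ref{as:reg}(A) holds, that $N\ge C$, that $\nu\le L^{-120}$ and that $T\ge L^{60}T_0$. There are a deterministic time $t_1\le L^{52}T_0/\eta$ and an event $\mathcal E$ of probability at least $1-N^{-9}$ on which
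\[
\max\{|n_t|,|k_t|\}\le L^4\sqrt\nu\quad(t\le N),\qquad|z_t|\le\frac1{4L}\quad(t_1\le t\le N).
\]
\end{lemma}
\begin{proof}
Set
\[
\ell:=\lceil L^{50}T_0/\eta\rceil,\qquad\tau:=\eta\ell\eqsim L^{50}T_0,\qquad t_1:=4\ell\lceil CL\rceil,\qquad\delta:=L^4\sqrt{\nu_\ell}\le L^{-56}.
\]
Since $\gamma\ell\lambda_1\ge1$ and $\ell\le N$, we have $\nu_\ell\ge\sigma^2\gamma\lambda_1\gtrsim1/N$. Let $\mathcal E_0$ be the event of Lemma~\ref{lem:lin}(D). It gives the stated bounds on $n_t$ and $k_t$. Because $\nu_{t_1}\lesssim L\nu_\ell$, it also gives $|k_t|\le\delta$ for $t\le t_1$.

Steps 1--4 show that, with high probability, $|z_t|\le1/(16L)$ for some $t\le t_1$. Step 5 shows that the iterates then stay close to $w_*$.

\emph{Step 1: favorable blocks.}
Divide $[0,t_1)$ into blocks of length $4\ell$. Divide a given block into four segments $[a_i,a_{i+1})$ of length $\ell$, for $i=1,\dots,4$. Define the stopped noise
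\[
\xi_t':=\xi_t\,\one\Big[\eta\sum_{j<t}J_j\le L^3T_0\Big].
\]
For $t$ in the second segment, let
\[
\tilde n_t:=\gamma\sum_{a_2<j\le t}P^{t-j}\zeta_j,\qquad\tilde m_t:=\gamma\sum_{a_2<j\le t}P^{t-j}\xi_j' .
\]
Let $Z_t:=\gamma\sum_{j\le t}w_*^\top\zeta_j$ and $\chi:=\sigma\gamma\sqrt\ell$. For each $\alpha\le1/L$ of the form $2^{-i}$, let $w_*^\alpha$ be the projection of $w_*$ onto the eigenspaces with eigenvalue at most $\alpha^2/T_0$. Then
\begin{equation}\label{eq:split}
|w_*^\alpha|\le\alpha,\qquad\|w_*-w_*^\alpha\|_{H^{-1}}\le T_0/\alpha .
\end{equation}
For constants $c_1,C_1$ chosen below, call the block \emph{favorable} if the following hold.
\begin{itemize}[nosep,leftmargin=3em]
\item[(F1)] The mean of $|P^{t-a_2}w_{a_2}+\tilde n_t|$ over the second segment is at least $2c_1\sqrt{\nu_\ell}$.
\item[(F2)] $Z$ oscillates by at most $C_1\chi$ on each of $[a_1,a_2]$, $[a_2,a_3]$ and $[a_4,a_5]$.
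\item[(F3)] $Z_{a_4}-Z_{a_3}\ge(3C_1+1)\chi$.
\item[(F4)] The mean of $|\tilde m_t|$ over the second segment is at most $c_1\sqrt{\nu_\ell}$. The martingale $\gamma\sum_{j\le t}w_*^\top\xi_j'$ and all the martingales $\gamma\sum_{j\le t}(w_*^\alpha)^\top(\zeta_j+\xi_j')$ oscillate by at most $\chi/2$ on $[a_1,a_5]$.
\end{itemize}

Condition on $\F_{a_1}$. The mean of $|\tilde n_t|$ over the second segment has expectation $\gtrsim\sqrt{\nu_\ell}$ and second moment $\lesssim\nu_\ell$. For small $c_1$, it therefore exceeds $2c_1\sqrt{\nu_\ell}$ with probability at least $c$. The process $\tilde n$ is symmetric and independent of $w_{a_2}$, and $|v+\tilde n_t|+|v-\tilde n_t|\ge2|\tilde n_t|$ for every $v$. So (F1) has probability at least $c/2$. By Doob's inequality, (F1) and (F2) hold together with probability at least $c/4$ when $C_1$ is large.

Event (F3) is independent of these two. Given the gates and the $\tilde\epsilon_j$, the increment in (F3) is centered Gaussian with variance $\gamma^2\sum_{a_3<j\le a_4}G_j\tilde\epsilon_j^2$. This variance is at least $\chi^2/4$ with constant probability. So (F3) has constant probability.

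The conditional covariances of all the $\xi_j'$ sum to $\preceq C(L^3T_0/\eta)H\preceq CL^{-47}\ell H$. Also $\sum_\alpha\alpha^2\lesssim L^{-2}$. By \eqref{eq:geom}, \eqref{eq:split} and the inequalities of Markov and Doob, (F4) fails with probability $O(L^{-2})$.

Thus each block is favorable with constant conditional probability. With probability at least $1-N^{-10}$, some block is favorable. Fix such a block and work on $\mathcal E_0$. Suppose, for a contradiction, that $|z_t|>1/(16L)$ for all $t\le t_1$.

\emph{Step 2: choosing an interval.}
We have $|v_t|^2\ge|z_t|^2-2\delta|z_t|$ and $|z_t|\le3L$. So \eqref{eq:energy} gives
\[
\eta\sum_{t<t_1}D_t\le T_0+6L\delta\eta t_1\lesssim T_0 .
\]
Lemma~\ref{lem:land}(D) gives $J_t\lesssim L^2D_t$. Hence
\begin{equation}\label{eq:budget}
\eta\sum_{t<t_1}J_t\le L^3T_0,
\end{equation}
and $\xi'_t=\xi_t$ for $t\le t_1$. On the second segment,
\[
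P^{t-a_2}w_{a_2}+\tilde n_t+\tilde m_t=w_t-\sum_{a_2\le j<t}\eta HP^{t-1-j}(e_j+w_*).
\]
Average the norms of both sides over this segment. Use (F1) and (F4) on the left. Use Lemmas~\ref{lem:resp}(A) and~\ref{lem:land}(B,D) and Jensen's inequality on the right. This gives
\begin{equation}\label{eq:floor}
\sqrt{\nu_\ell}\lesssim L\Big(\frac1\ell\sum_{a_2\le t<a_3}J_t\Big)^{2/3}.
\end{equation}

Cut the first and fourth segments into $\lceil2L\rceil$ nearly equal strips each. Let $S_j$ be the sum of $\eta J_t$ over the two middle segments and the $j$ nearest strips on each side. By \eqref{eq:floor} and $\nu_\ell\gtrsim1/N$, we have $S_0\ge\tau/N$. By \eqref{eq:budget}, every $S_j$ is at most $\tau$. Hence $S_{j+1}\le2S_j$ for some $j<\lceil2L\rceil$.

Let $t'$ and $t''$ minimize $J_t$ over the $(j+1)$-th strips on the left and right. Until the end of Step 4, unmarked sums run over $t'\le t<t''$. Define $\bar J:=\eta\sum J_t/\tau$, so that $\bar J\ge S_j/\tau$. The choice of $j$, \eqref{eq:budget}, \eqref{eq:floor} and Jensen's inequality give, respectively,
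\begin{equation}\label{eq:facts}
J_{t'}+J_{t''}\lesssim L\bar J,\qquad\bar J\lesssim L^{-47},\qquad\delta\lesssim L^5\bar J^{2/3},\qquad\eta\sum(|h_t|+\rho_t)\lesssim\tau\bar J^{2/3}.
\end{equation}
Lemma~\ref{lem:land}(C,D) gives
\begin{equation}\label{eq:drift}
\eta\sum\la h_t,z_t\ra\gtrsim\tau\bar J/L^2 .
\end{equation}
We now bound the same sum from above, writing $z_t=w_t-w_*$.

\emph{Step 3: the part along $w_t$.}
Let $\tilde v_t:=v_t-v_{t'}$. Then $\tilde v_{t'}=0$ and $\tilde v_{t+1}=\tilde v_t-\eta H(h_t-k_t)$. Expanding $\|\tilde v_{t''}\|_2^2\ge0$ and using Lemma~\ref{lem:land}(C), we get
\[
\eta\sum\la h_t-k_t,\tilde v_t\ra\le\frac{\eta^2\lambda_1}2\sum|h_t-k_t|^2\le\frac\eta2\sum\big(\la h_t,z_t\ra+\delta^2\big).
\]
Since $|w_t-\tilde v_t|=|w_{t'}+k_t-k_{t'}|\le\rho_{t'}+2\delta$,
\[
\la h_t,w_t\ra-\la h_t-k_t,\tilde v_t\ra=\la h_t,w_t-\tilde v_t\ra+\la k_t,\tilde v_t\ra\le(\rho_{t'}+2\delta)(|h_t|+\rho_t+\delta).
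\]
By \eqref{eq:facts}, it follows that
\begin{equation}\label{eq:partw}
\eta\sum\la h_t,w_t\ra-\frac\eta2\sum\la h_t,z_t\ra\le CL^{10}\tau\bar J^{4/3}\lesssim\tau\bar J/L^3 .
\end{equation}

\emph{Step 4: the part along $w_*$.}
Choose a dyadic $\alpha\eqsim\bar J^{1/3}/L^3$, and put $f:=w_*-w_*^\alpha$. Summing the updates gives
\[
-\eta\sum\la h_t,w_*\ra=-\eta\sum\la h_t,w_*^\alpha\ra+f^\top(w_{t''}-w_{t'})-\gamma\sum_{t'<j\le t''}f^\top(\zeta_j+\xi_j).
\]
The first term on the right is at most $C\alpha\tau\bar J^{2/3}\lesssim\tau\bar J/L^3$. For the second, write $w_t=\rho_t(\cos\theta_t\,w_*+q_t)$ and note that $|q_t|\le\varphi_t$. For $t\in\{t',t''\}$, \eqref{eq:split} and \eqref{eq:facts} give
\[
|f^\top w_t|\le\rho_tT_0(1+\varphi_t/\alpha)\lesssim L^5T_0\bar J\lesssim\tau\bar J/L^3 .
\]
By (F2)--(F4), $\gamma\sum_{t'<j\le t''}f^\top(\zeta_j+\xi_j)\ge0$, so the third term is non-positive. Adding \eqref{eq:partw} gives $\eta\sum\la h_t,z_t\ra\lesssim\tau\bar J/L^3$. This contradicts \eqref{eq:drift} for large $N$.

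\emph{Step 5: stability.}
We have shown that $|z_{t_0}|\le1/(16L)$ for some $t_0\le t_1$. On $\mathcal E_0$ we also have $|k_t|\le1/(16L)$ for all $t\le N$. For $t\ge t_0$,
\begin{equation}\label{eq:restart}
v_t=P^{t-t_0}v_{t_0}+\sum_{t_0\le j<t}\eta HP^{t-1-j}e_j .
\end{equation}
Since $|e_j|\le|z_j|^2$, induction on $t$ gives $|z_t|\le\frac3{16L}+L\big(\frac1{4L}\big)^2=\frac1{4L}$.
\end{proof}

\subsection{The Risk Bound}

We always have $X\lesssim1+\nu\lesssim\sigma^2$. Since $|\bar b|,|\bar u|\le1$, Lemma~\ref{lem:lin} gives $\E|\bar z|^2\lesssim1+\Var$. This proves the theorem if $\nu>L^{-120}$ or $T<L^{60}T_0$. It also covers bounded $N$, because $T_0/T\ge1/N$. So we may apply Lemma~\ref{lem:escape}.

Work on $\mathcal E$. For $t\ge t_1$ we have $|v_t|\le1/4$, and therefore
\[
|e_t|^2\le|z_t|^4\le8|v_t|^4+8|k_t|^4\le|v_t|^2/2+8|k_t|^4 .
\]
For $t<t_1$ use $|e_t|\le1$. Then \eqref{eq:energy} gives $\avg|v_t|^2\lesssim L^{52}T_0/T+(L^4\sqrt\nu)^4$. Also $\theta_t^3\lesssim|v_t|^2+|k_t|^3$ for $t\ge t_1$. Hence, on $\mathcal E$,
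\[
Y\lesssim\beta:=L^{52}T_0/T+L^{12}\nu^{3/2}.
\]
Since $1/N\le\beta\lesssim1$, we also have $\E\Theta\lesssim\beta$. Outside $\mathcal E$ use $|\bar u|\le1$. Lemma~\ref{lem:cancel}(C,D) now gives
\[
\E|\bar u|^2\lesssim N^{-9}+\beta Q+\beta^2+\beta^{2/3}(Q+\beta)^{4/3}\lesssim(Q+\beta)^2,\qquad\E|\bar m|^2\lesssim(Q+\beta)^2 .
\]
Thus $\E|\bar z|^2\lesssim\Bias+\Var+\beta^2$. Undoing the normalization $s=1$ completes the proof.\qed

\section{GLM-tron versus SGD}

\subsection{Proofs of Corollaries~\ref{cor:dom} and~\ref{cor:ex}}

We first rederive the bound for \eqref{tron}. Since $\E[\relu(x^\top w)x]=Hw/2$, its iterates satisfy \eqref{eq:rec} with $e_t=0$ and $\zeta_t=\epsilon_tx_t$. The corresponding $\xi_t$ has conditional covariance $\preceq3|z_{t-1}|^2H$. The proof of Lemma~\ref{lem:lin}(B,C) gives $X\lesssim\sigma^2$ and $\E\Delta(\bar w_N^{\rm tron})\lesssim\Bias+\Var$. Corollary~\ref{cor:dom} now follows from Theorem~\ref{thm:main}(B).

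In both examples of Corollary~\ref{cor:ex}, Assumption~\ref{as:reg} holds, and so does \eqref{eq:burn} for large $N$. If $\gamma N\le2$, then $\Bias\eqsim1$. Otherwise $\Psi\eqsim\gamma^3$. In example (A),
\[
\Bias\eqsim(\gamma N)^{-(b-1)/a},\qquad\Var\eqsim(\gamma N)^{1/a}/N .
\]
In example (B),
\[
\Bias\eqsim\frac1{\gamma N\log^2(\gamma N)},\qquad\Var\eqsim\frac{\log(\gamma N)}N .
\]
In both cases $(\gamma N)^{-2}\lesssim\Bias$. Minimizing $\Bias+\Var$ and $\Bias+\Var+\gamma^3$ over $\gamma$ gives the stated rates.\qed

\subsection{Proof of Theorem~\ref{thm:any}(A)}

Let $\lambda:=\lambda_d$, $\eta_t:=\gamma_t/2$ and $\mu_t:=-\E\la z_t,w_*\ra$. Since $Hw_*=\lambda w_*$, Lemma~\ref{lem:land}(A) gives
\[
\mu_t=(1-\eta_t\lambda)\mu_{t-1}+\eta_t\lambda\,\E g(\theta_{t-1}),\qquad\mu_0=1 .
\]
Fix $t\le N$ and set $\omega_j:=\eta_j\lambda\prod_{l=j+1}^t(1-\eta_l\lambda)$. Then
\begin{equation}\label{eq:mu}
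\mu_t=\prod_{l=1}^t(1-\eta_l\lambda)+\sum_{j=1}^t\omega_j\E g(\theta_{j-1}).
\end{equation}
We will show that $\mu_t\gtrsim\min\{1,\sigma^2\kappa/N\}^{3/2}$. This bound passes to convex combinations, so the theorem then follows from \eqref{eq:risk} and Jensen's inequality.

\paragraph{Coupling with Linear Regression.}
Let $f_j:=G_j\relu(-x_j^\top w_*)$. The update of \eqref{sgd} is exactly
\[
z_j=(I-\gamma_jG_jx_jx_j^\top)z_{j-1}+\gamma_j\zeta_j+\gamma_jf_jx_j .
\]
Write $z_j=b'_j+n'_j+u'_j$, where the three terms are the responses of this recursion to $z_0$, to $\zeta$ and to $fx$. By Lemma~\ref{lem:land}(A), $\E[f_jx_j\mid\F_{j-1}]=He_{j-1}/2$. Multiplying by $-w_*^\top$ gives $\E[f_j^2\mid\F_{j-1}]=g(\theta_{j-1})/2$. The wedge estimate in Lemma~\ref{lem:land}(E), now with angle $\theta_{j-1}$, gives $\E[f_j^2\|x_j\|_2^2\mid\F_{j-1}]\lesssim g(\theta_{j-1})\tr H$.

Abbreviate $u':=u'_{j-1}$ and $g:=g(\theta_{j-1})$. Expanding the square,
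\begin{align*}
\E[\|u'_j\|_2^2\mid\F_{j-1}]&\le\|u'\|_2^2-\gamma_j|u'|^2+\gamma_j\sqrt{2g}\,|u'|+C\gamma_j^2\tr(H)(|u'|^2+g)\\
&\le(1-\eta_j\lambda)\|u'\|_2^2-\tfrac12\eta_j|u'|^2+C\eta_jg .
\end{align*}
The second line uses Young's inequality, the smallness of $c_0$, and $|u'|^2\ge\lambda\|u'\|_2^2$. Unrolling gives $\sum_j\omega_j\E|u'_{j-1}|^2\lesssim\sum_j\omega_j\E g(\theta_{j-1})$. Hence
\begin{equation}\label{eq:mu2}
\mu_t\gtrsim\sum_{j=1}^t\omega_j\,\E\big[\theta_{j-1}^3+|u'_{j-1}|^2\big].
\end{equation}

\paragraph{Fluctuations Force an Angle.}
Define
\[
\nu_j^\perp:=\sigma^2\sum_{i<d}\lambda_i^2\sum_{k\le j}\gamma_k^2\prod_{l=k+1}^j(1-\eta_l\lambda_i)^2 .
\]
We have
\[
n'_j=(I-\eta_jH)n'_{j-1}+\gamma_j\zeta_j+\gamma_j(H/2-G_jx_jx_j^\top)n'_{j-1},
\]
and the last two terms are uncorrelated martingale differences. Also,
\[
\sum_i\lambda_i^2\sum_{k\le j}\gamma_k^2\prod_{l=k+1}^j(1-\eta_l\lambda_i)^2\le2c_0 .
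\]
So \eqref{eq:burk} first gives $\max_j\|n'_j\|_{L^4}\lesssim\sigma$, and then $\|(n'_j)^\perp\|_{L^4}^2\lesssim\nu_j^\perp$. By orthogonality, $\E|(n'_j)^\perp|^2\ge\nu_j^\perp/2$. Moreover, $\E\|b'_j\|_2^2$ is non-increasing in $j$, so $\E\la b'_j,w_*\ra^2\le\lambda\|w_*\|_2^2=1$.

Let $\mathcal G$ be generated by all the gates and all the $\tilde x_k$ of Lemma~\ref{lem:gate}. Given $\mathcal G$, the vector $b'_j$ is fixed and $n'_j$ is centered Gaussian. Let $W:=\E[|(n'_j)^\perp|^2\mid\mathcal G]$. By the Paley--Zygmund and Markov inequalities, with constant probability
\[
W\ge\nu_j^\perp/4\qquad\text{and}\qquad\la b'_j,w_*\ra\le C .
\]
For every $a>0$, the Gaussian Laplace transform satisfies
\[
\E\big[\exp(-a|(b'_j+n'_j)^\perp|^2)\,\big|\,\mathcal G\big]\le(1+2aW)^{-1/2}.
\]
So, given $\mathcal G$, we have $|(b'_j+n'_j)^\perp|^2\ge cW$ with probability at least $3/4$. We also have $\la n'_j,w_*\ra\le0$ with probability at least $1/2$.

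Thus, with constant probability, $|(w_j-u'_j)^\perp|^2\gtrsim\nu_j^\perp$ and $\la w_j-u'_j,w_*\ra\le C$. On this event, at least one of $|u'_j|$ and $\theta_j$ is $\gtrsim\min\{1,\nu_j^\perp\}^{1/2}$. Therefore
\begin{equation}\label{eq:force}
\E\big[\theta_j^3+|u'_j|^2\big]\gtrsim\min\{1,\nu_j^\perp\}^{3/2}.
\end{equation}

\paragraph{A Bound Uniform over Schedules.}
If $\lambda\sum_{j\le t}\eta_j<4$, then the product in \eqref{eq:mu} is at least $e^{-8}$ and we are done. Otherwise call $\lambda\eta_j$ the \emph{mass} of step $j$. Let $\mathcal I$ be the shortest interval of steps that ends at $t$ and has mass at least $4$. Its mass is at most $5$, so $\omega_j\gtrsim\lambda\eta_j$ on $\mathcal I$.

Call step $k$ \emph{large} if its mass is at least $1/N$. Define
\[
p_{i,j}:=\sum_{k\le j,\ k\text{ large}}\eta_k\lambda_i\prod_{l=k+1}^j(1-\eta_l\lambda_i)^2\in[0,1],\qquad p_j:=\frac{\sum_{i<d}\lambda_ip_{i,j}}{\sum_{i<d}\lambda_i}.
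\]
Since $\sum_{i<d}\lambda_i\ge\tr(H)/2$, we have $\nu_j^\perp\ge p_j\sigma^2\kappa/N$.

The steps that are not large have total mass at most $1$. The steps $k$ with $\lambda\sum_{k<l\le t}\eta_l<1$ have total mass at most $2$. So the remaining steps of $\mathcal I$ have mass at least $1$. For each remaining step $k$, telescoping and $\lambda_i\ge\lambda$ give
\[
\sum_{k<j\le t}\eta_j\lambda_i\prod_{l=k+1}^{j-1}(1-\eta_l\lambda_i)^2\ge\frac12\Big(1-\prod_{l=k+1}^t(1-\eta_l\lambda_i)^2\Big)\ge\frac25 .
\]
Exchanging the sums over $j$ and $k$ yields $\sum_{j\in\mathcal I}\lambda\eta_jp_{i,j-1}\ge2/5$ for every $i$. Jensen's inequality then gives $\sum_{j\in\mathcal I}\lambda\eta_jp_{j-1}^{3/2}\gtrsim1$. By \eqref{eq:mu2} and \eqref{eq:force}, we conclude that $\mu_t\gtrsim\min\{1,\sigma^2\kappa/N\}^{3/2}$.\qed

\subsection{Proof of Theorem~\ref{thm:any}(B)}

Take $\gamma:=2L^{60}/(N\lambda_d)$. Since $T_0\le1/\lambda_d$, we have
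\[
T\ge L^{60}T_0,\qquad\Var=\sigma^2d/N,\qquad\nu=2L^{60}\sigma^2\kappa/N .
\]
The hypothesis on $N$ ensures that $\gamma\le c_0/\tr H$ and that Lemma~\ref{lem:escape} applies, with $t_1\le N/L^8$. Let $\delta:=L^4\sqrt\nu\ge N^{-1/2}$ and $\ell_0:=\lceil N/L^{50}\rceil$. Then $P^{\ell_0}$ has norm at most $N^{-10}$.

On $\mathcal E$, apply \eqref{eq:restart} with starting time $t-\ell_0\ge t_1$. This gives
\[
|z_t|\le2\delta+\tfrac14\max_{t-\ell_0\le j<t}|z_j| .
\]
Iterating $\lceil L\rceil$ times shows that $|z_t|\lesssim\delta$ for $t\ge N/4$. One more application of \eqref{eq:restart} shows that $|v_t|\lesssim L\delta^2$ for $t\ge N/3$.

The complement of $\mathcal E$ has probability at most $N^{-9}$, and $\|z_t\|_{L^4}\lesssim L$ by Lemma~\ref{lem:lin}(D). So $\E|z_t|^2\lesssim\delta^2$ for $t\ge N/4$. For $t\ge N/3$, the terms of $m_t$ with index at most $t-\ell_0$ are damped by $P^{\ell_0}$, and \eqref{eq:geom} gives $\E|m_t|^2\lesssim\nu\delta^2\le\delta^4$. Apply Lemma~\ref{lem:cancel}(A) with $r_t=v_t+m_t$ on $\mathcal E$, and use $|e_t-\psi(n_t)|\le1+|n_t|^2$ outside $\mathcal E$. This yields
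\[
\|e_t-\psi(n_t)\|_{L^2}\lesssim L\delta^3,\qquad t\ge N/3 .
\]

Let $N_0:=\lceil N/2\rceil$. The tail average of $u_t$ equals
\[
\frac1{N-N_0}\sum_{j<N}A_je_j,\qquad A_j:=P^{\max\{N_0-1-j,\,0\}}-P^{N-1-j}.
\]
Each $A_j$ is a contraction, and it has norm at most $N^{-10}$ when $j<N/3$. By Lemma~\ref{lem:cancel}(B), the second moment of this average is
\[
\lesssim L^2\delta^6+\nu^{3/2}\sqrt\Var\lesssim L^{26}\nu^3+\Var .
\]
The tail average of $b_t$ has norm at most $N^{-10}$. As in Lemma~\ref{lem:lin}(B,C), the tail averages of $n_t$ and $m_t$ have second moments $\lesssim\Var(1+X/\sigma^2)\lesssim\Var$. Adding the four terms and applying \eqref{eq:risk} proves the claim.\qed

\end{document}
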